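# A Short Proof of the Two-Threshold Structure of Age-Optimal Sampling with ACK Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the two-threshold theorem of Liyanaarachchi and Ulukus for a transmitter that may sample before the previous acknowledgement (ACK) returns. As in their work, the delays are independent with finite second moments, and the ACK delay never exceeds the forward delay $Y$. Under any rate limit $f_{max}$ and any stationary rule for early sampling, the optimal wait after an ACK is a threshold rule. If $f_{max}\ge 2/\mathbb E[Y]$, such a wait together with a constant timer for early sampling is optimal among all causal policies. Both facts follow from one pointwise quadratic inequality. An example shows that the second fact needs some restriction on $f_{max}$.

## 1 Introduction

A remote monitor is useful only while its data are fresh. The usual measure of freshness is the age of information (AoI) $\Delta_t$, the time since the newest delivered sample was generated [1]. Early work analyzed queues fed by random arrivals [2]. In the *generate-at-will* model the transmitter picks the sampling times, and with instantaneous ACKs it should wait until the age reaches a threshold [3, 4, 5]. Delayed ACKs were added in [6, 7], where the transmitter must wait for each one. Waiting is not required in [8], which designs near-optimal schedulers for queues in both directions, or in [9], which treats a slotted erasure channel.

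Liyanaarachchi and Ulukus [10] study *early sampling* over a channel that corrupts any sample submitted while it is busy. Their main result [10, Lemmas 2 and 3, Theorem 2] describes the optimal policy by two thresholds. If no ACK has come $K$ time units after an uncorrupted sample, the transmitter samples early. If the ACK comes first, or reveals that the early sample was corrupted, the transmitter samples as soon as the age is at least $\beta$. They obtain the second rule for every rate limit $f_{max}$, and the constant $K$ in the limit $f_{max}\to\infty$. The following questions place our proof in context.

- **What is the system?** We use the model of [10]. A sample submitted to a busy channel is corrupted and queued, and the packet in service is unharmed. The corrupted sample is then served like any other packet, but does not lower the age. Each ACK reports its delivery time. The transmitter preempts only after an ACK has shown that the channel holds nothing but corrupted samples. Its next sample then replaces them and is uncorrupted.

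- **What makes the proof shorter?** The argument in [10] follows a cycle with a random number of samples. It uses Wald's identity, convexity in a function space, strong duality, a three-case computation of the cycle cost, and Gâteaux derivatives with complementary slackness. We instead consider the gap between two consecutive uncorrupted samples. Once the timer is set, the possible gaps form a point or a half-line, and the threshold rule picks the one nearest to $\beta$. This observation yields both parts of the policy and replaces all of those steps.

- **Which ideas are borrowed?** The timer variable, its independence of the current delays, and the uselessness of a second early sample come from [10]. The area computation is standard [2, 4], and the form of the threshold equation is from [4]. Testing a ratio against a fixed level is Dinkelbach's idea [11]. The closest short arguments for the waiting rule that we know concern other models. Sun and Cyr [5] simplify [4] but retain Lagrangian duality. Arafa, Yates and Poor [12, Appendix D] complete a square inside a Lagrangian, with no rate limit and with a cutoff time assumed constant.

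We prove the result of [10] in full, and replace the limit $f_{max}\to\infty$ by the explicit condition $f_{max}\ge2/\mathbb E[Y]$. We also recover its comparisons with policies that wait for ACKs. No lemma of [10] is assumed.

## 2 Problem Formulation

Let $0=S_0\le S_1\le\cdots$ be the sampling times of the uncorrupted samples. Sample $i$ has forward delay $Y_i$ and ACK delay $X_i$. It is delivered at $D_i=S_i+Y_i$ and acknowledged at $A_i=S_i+U_i$, where $U_i=Y_i+X_i$.

Throughout, all delays are independent, with $Y_i\sim Y$ and $X_i\sim X$. We assume $0\le X\le Y$ a.s. and $0<\mathbb E[Y^2]<\infty$, and write $U=Y+X$. Independence then gives $\sup X\le y_0:=\inf Y$, where bounds on random variables are essential bounds. A delivery or an ACK is processed before a sample taken at the same instant. The initial age is a finite constant.

A *causal* policy decides from the ACKs of uncorrupted samples received so far, and possibly from independent private randomness. We assume $\mathbb E[S_n^2]<\infty$ for all $n$, since otherwise the expected area under the age curve becomes infinite. If $N_n$ counts all samples taken by time $S_n$, the problem is

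$$
\min\ \ \mathrm{AoI}:=\limsup_{n\to\infty}\frac{\mathbb E\big[\int_0^{D_n}\Delta_t\,dt\big]}{\mathbb E[D_n]}
\qquad\text{s.t.}\quad \liminf_{n\to\infty}\frac{\mathbb E[S_n]}{\mathbb E[N_n]}\ge\frac1{f_{max}}. \tag{1}
$$

*Round* $i$ runs from $S_i$ to $S_{i+1}$, and its *gap* is $G_i=S_{i+1}-S_i$. Its *timer* $K_i\in[0,\infty]$ is the time after $S_i$ at which the policy would take its next sample if the ACK of sample $i$ never came.

**Lemma 1.** *Under any causal policy, $K_i$ is independent of $(Y_i,X_i)$, $G_i$ is independent of $Y_{i+1}$, and*

$$
G_i=K_i\ \text{ if }\ Y_i\le K_i<U_i,\qquad G_i\ge U_i\ \text{ otherwise.} \tag{2}
$$

*Without loss of optimality, round $i$ uses $1+\mathbf 1_{\{K_i<Y_i\}}$ samples.*

**Proof:** Apart from private randomness, $K_i$ depends only on delays with index below $i$, and $G_i$ only on delays with index at most $i$. This gives the independence claims.

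If $K_i\ge U_i$, no further sample is taken before $A_i$. If $Y_i\le K_i<U_i$, the early sample finds an idle channel, so $G_i=K_i$. If $K_i<Y_i$, the early sample is corrupted. It enters service at $D_i$, needs at least $y_0\ge X_i$ time units, and is not preempted before $A_i$. Every further sample before $A_i$ is therefore corrupted too, so $G_i\ge U_i$. Omitting these further samples leaves the age unchanged. ∎

The first alternative in (2) is the transition from state 1 to state 1 in [10], and $K_i$ is the quantity $V+Z$ there. In the second alternative, the system enters *state 2* at $A_i$. Then $G_i=U_i+\tilde Z_i$, where any *wait* $\tilde Z_i\ge0$ is possible.

No uncorrupted sample is awaiting its ACK in state 2. We may therefore change the waits while keeping the timers as the same functions of the delays and the private randomness. Every constant timer $k$ is also causal. If $k<y_0$, all rounds end in state 2. If $k\ge y_0$, then $A_{i-1}\le S_i+k$, so the transmitter learns in time that a round began at $S_i$.

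Call a policy *stationary* if it has a *typical round*, that is, a random vector $(K,Y,X,G)$ such that

$$
\frac1n\sum_{i<n}\mathbb E[\phi(K_i,Y_i,X_i,G_i)]\longrightarrow\mathbb E[\phi(K,Y,X,G)]\quad\text{for all measurable }\phi\ge0. \tag{3}
$$

Taking indicators for $\phi$ shows that the typical round obeys (2) and that $K$ is independent of $(Y,X)$.

This class contains the policies of [10], which restart after each visit to state 2, in i.i.d. cycles of $M$ rounds with $\mathbb E[M]<\infty$. Indeed, the renewal-reward theorem [13, Section 3.6] says that the left side of (3) then tends to the expected sum of $\phi$ over one cycle, divided by $\mathbb E[M]$. For these policies, the ratios in (1) are thus the per-cycle ratios by which [10, (2)] defines optimality.

**Lemma 2.** *Every causal policy satisfies*

$$
\mathrm{AoI}=\mathbb E[Y]+\limsup_{n\to\infty}\frac{\sum_{i<n}\mathbb E[G_i^2]}{2\sum_{i<n}\mathbb E[G_i]}. \tag{4}
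$$

*For stationary policies with finite AoI, problem (1) becomes*

$$
\min\ \ \mathbb E[Y]+\frac{\mathbb E[G^2]}{2\,\mathbb E[G]}\qquad\text{s.t.}\quad\mathbb E[G]\ge T:=\frac{1+\mathbb P(K<Y)}{f_{max}}. \tag{5}
$$

**Proof:** The area under $\Delta_t$ between $D_i$ and $D_{i+1}$ is $\frac12\big((G_i+Y_{i+1})^2-Y_i^2\big)$. By Lemma 1, its mean is $\frac12\mathbb E[G_i^2]+\mathbb E[G_i]\mathbb E[Y]$. Also $\mathbb E[D_{i+1}-D_i]=\mathbb E[G_i]\ge\mathbb E[Y]>0$, so the initial interval $[0,D_0]$ is negligible. Summing over $i$ gives (4).

By Cauchy–Schwarz, the ratio in (4) is at least $\frac12\big(\frac1n\sum_{i<n}\mathbb E[G_i^2]\big)^{1/2}$, so finite AoI forces $\mathbb E[G^2]<\infty$. Now (3) and the sample count in Lemma 1 give (5). ∎

For a constant timer, (5) is the reduced problem [10, (14)]. To solve it, define for $k\in[0,\infty]$ and $b\ge0$

$$
H_{k,b}=\begin{cases}k,&Y\le k<U,\\ \max(b,U),&\text{otherwise.}\end{cases} \tag{6}
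$$

Among the gaps that (2) allows with timer $k$, this is the one nearest to $b$. It is the gap of the *two-threshold policy* $\pi(k,b)$, which always uses the timer $k$ and the wait $\tilde Z=(b-U)^+$. The next lemma is the usual inequality for the nearest point of a convex set.

**Lemma 3.** *If (2) allows the gap $G$ with timer $k$, and $H=H_{k,b}$, then*

$$
(G-b)^2\ge(H-b)^2+(G-H)^2. \tag{7}
$$

**Proof:** The left side minus the right side is $2(G-H)(H-b)$. Either $G=H=k$, or $H=b$, or $G\ge U=H>b$. ∎

We first apply (7) to the waits.

**Theorem 1.** *Fix any $f_{max}$ and the timers of any stationary policy, and suppose that $p=\mathbb P(Y\le K<U)<1$. Put $R(b)=\mathbb E[H_{K,b}]$ and $Q(b)=\mathbb E[H_{K,b}^2]$. There is a $\beta>0$ with*

$$
R(\beta)=\max\Big(T,\frac{Q(\beta)}{2\beta}\Big). \tag{8}
$$

*For any such $\beta$, the wait $\tilde Z=(\beta-X-Y)^+$ is optimal among stationary policies with these timers. Every optimal policy in this class has $G=H_{K,\beta}$ a.s.*

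**Proof:** A root exists by the intermediate value theorem (Appendix A). Write $H=H_{K,\beta}$, $R=R(\beta)$ and $c=Q(\beta)/(2R)$. Equation (8) says that $R\ge T$ and $\beta\ge c$, with equality in at least one. Hence $H$ is feasible, and its AoI is $\mathbb E[Y]+c$.

For any feasible $G$ with finite AoI, take expectations in (7) and use $\mathbb E[H^2]=2cR$ to get

$$
\mathbb E[G^2]-2c\,\mathbb E[G]\ \ge\ 2(\beta-c)\big(\mathbb E[G]-R\big)+\mathbb E[(G-H)^2]. \tag{9}
$$

The first term on the right is nonnegative, because either $\beta=c$, or $\beta>c$ and $R=T\le\mathbb E[G]$. Thus $\mathbb E[G^2]/(2\mathbb E[G])\ge c$, with equality only if $G=H$ a.s. ∎

If $p=1$, the typical round never enters state 2 and there is no wait to choose. For a constant timer $K$ and $j=1,2$,

$$
\mathbb E[H_{K,\beta}^j]=pK^j+(1-p)\,\mathbb E\big[\max(\beta,U)^j\mid\text{state 2}\big],
$$

so (8) is the threshold equation [10, (23)]. Theorem 1 therefore gives [10, Theorem 2] and the state 2 part of [10, Lemma 2].

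We next apply (7) to the timers. Write $\|W\|=\mathbb E[W^2]^{1/2}$.

**Theorem 2.** *There are $\beta^*>0$ and $K^*\in[\beta^*,\infty]$ with*

$$
\beta^*=\|H_{K^*,\beta^*}-\beta^*\|=\min_{0\le k\le\infty}\|H_{k,\beta^*}-\beta^*\|. \tag{10}
$$

*Every causal policy has $\mathrm{AoI}\ge\mathbb E[Y]+\beta^*$, and $\pi(K^*,\beta^*)$ attains this bound. Hence $\pi(K^*,\beta^*)$ solves (1) whenever it is feasible, and in particular whenever $f_{max}\ge2/\mathbb E[Y]$.*

**Proof:** The pair exists by the intermediate value theorem and Fatou's lemma (Appendix B). Take any causal policy and condition on $K_i$, which is independent of $(Y_i,X_i)$. Then (7) and (10) give

$$
\mathbb E[(G_i-\beta^*)^2]\ge(\beta^*)^2,\qquad\text{that is,}\qquad\mathbb E[G_i^2]\ge2\beta^*\,\mathbb E[G_i].
$$

Under $\pi(K^*,\beta^*)$, equality holds for every $i$. The bound and its attainment now follow from (4). Finally, $\mathbb E[G]\ge\mathbb E[Y]$ and $T\le2/f_{max}$, which gives the sufficient condition for feasibility. ∎

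In the notation of [10], Theorem 2 says that the rule $Z(V)+V=K^*$ is exactly optimal for all large $f_{max}$. This is the state 1 part of [10, Lemma 2], without its hypothesis $\inf X+\inf Y\le\sup Y$. The proof of the main result is complete.

It remains to recover the comparisons in [10, Theorems 1 and 3]. A *wait-for-ACK* policy is a feasible stationary policy with all timers infinite.

**Theorem 3.**

*(a) For every $f_{max}$, the infimum of the AoI over feasible policies with a constant finite timer is at most the AoI of any wait-for-ACK policy.*

*(b) If $\mathbb P(X>0)>0$ and $f_{max}\ge2/\mathbb E[Y]$, then $\pi(K^*,\beta^*)$ is strictly better than every wait-for-ACK policy.*

*(c) If $\max\{\sup Y,1/f_{max}\}\le k<\inf X+\inf Y$, then sampling with period $k$ is feasible and strictly better than every wait-for-ACK policy. The smallest period in this range is the best one in it.*

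**Proof:** (a) By Theorem 1, some $\pi(\infty,\beta)$ is a best wait-for-ACK policy. Add $\varepsilon>0$ to its waits, which makes the rate constraint strict, and use a finite timer $k$. By dominated convergence, all terms in (5) tend to their values at $k=\infty$ as $k\to\infty$. In particular, the policy is feasible for large $k$. Now let $\varepsilon\to0$.

(b) Taking $k=\infty$ in (10) shows that $\mathbb P(U>\beta^*)>0$. Since $\mathbb P(Y+x>\beta^*)$ is nondecreasing in $x$, also $\mathbb P(X>0,\,U>\beta^*)>0$. Hence some rational $k>\beta^*$ has $\mathbb P(Y\le k<U)>0$. Any gap $G\ge U$ then satisfies

$$
\beta^*\le\|H_{k,\beta^*}-\beta^*\|<\|(U-\beta^*)^+\|\le\|G-\beta^*\|.
$$

Thus $\mathbb E[G^2]>2\beta^*\mathbb E[G]$, and Lemma 2 gives the claim.

(c) Here $Y\le k<U$ a.s., so every gap equals $k$ and no sample is corrupted. The policy is feasible, and its AoI is $\mathbb E[Y]+k/2$, which increases with $k$. A wait-for-ACK policy has $G\ge U>k$, so $\mathbb E[G^2]>k\,\mathbb E[G]$. ∎

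Part (a) is the inequality proved in [10, Theorem 1]. It cannot always be strict, since early sampling gains nothing when $X=0$.

## 3 Numerical Results

We use one exactly solvable example to illustrate the theorems and to show that a constant timer is not optimal for every $f_{max}$. Let $X=1$, and let $Y$ equal $1$ or $2$ with probabilities $4/5$ and $1/5$. These delays satisfy the hypotheses of [10, Lemmas 2 and 3]. A timer $k\in[1,2)$ gives $G=k$ when $Y=1$ and $G\ge3$ when $Y=2$. Every other timer gives $G\ge2$.

First, ignore the rate limit. At $b=13/14$, the minimum of $\|H_{k,b}-b\|$ occurs at $k=1$ and equals $b$. So $\pi(1,13/14)$ is optimal by Theorem 2. For wait-for-ACK policies, (8) has the root $25/22<2$, so the best one samples as soon as each ACK arrives.

Next, let $f_{max}=2/3$. We claim that every feasible stationary policy with a constant timer has $\mathbb E[(G-1)^2]\ge1$, and hence $\mathrm{AoI}\ge\mathbb E[Y]+1$. This is clear if $G\ge2$. For $k\in[1,2)$, put $g=\mathbb E[G\mid Y=2]\ge3$. The constraint in (5) reads $4k+g\ge9$, and therefore

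$$
5\,\mathbb E[(G-1)^2]\ge4(k-1)^2+(g-1)^2\ge(4k-5)+(g+1)\ge5.
$$

Now consider the deterministic policy that never waits in state 2. It uses timer $1$ in the first round of each cycle and timer $2$ in the later rounds. A cycle has on average $\frac45\cdot\frac54=1$ later round, and each later round has gap $2$ and uses one sample. Per cycle, the expected duration is $17/5$, the expected sum of squared gaps is $33/5$, and the expected number of samples is $11/5$.

| Policy | Sampling rate | $\mathrm{AoI}-\mathbb E[Y]$ |
|---|---|---|
| Best wait-for-ACK | $5/11$ | $25/22$ |
| Period $2$ (a best constant timer for $f_{max}=2/3$) | $1/2$ | $1$ |
| Timers $1,2,2,\ldots$ in each cycle | $11/17$ | $33/34$ |
| $\pi(1,13/14)$ (optimal for $f_{max}\ge6/7$) | $6/7$ | $13/14$ |

Since $11/17<2/3$ and $33/34<1$, the third policy is feasible and beats every constant timer. Both inequalities persist if its timers are increased slightly, so the example does not rest on ties. The reduction to a constant timer in [10, Lemma 3] must therefore be read with the asymptotic qualification of [10, Lemma 2].

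## 4 Conclusion

For independent delays with $X\le Y$ a.s. and finite second moments, the two-threshold policy of [10] comes from placing each gap as close as possible to a level $\beta$. Inequality (7) gives the optimal wait for fixed stationary timers under any rate limit. It also gives exact optimality of a constant timer when $f_{max}\ge2/\mathbb E[Y]$. Under tighter limits a varying timer can do better, and we have not determined the best timers in that regime.

## Appendix A: Proof of Solvability of (8)

We have $Y\le H_{K,b}\le b+U$, so $R$ and $Q$ are continuous by dominated convergence. As $b\downarrow0$, $R(b)$ stays bounded while $Q(b)/(2b)\ge\mathbb E[Y^2]/(2b)\to\infty$. So the right side of (8) is the larger one for small $b$.

Since $H_{K,b}$ either equals $b$ or is at most $U$, we have $Q(b)\le bR(b)+\mathbb E[U^2]$. Also $R(b)\ge(1-p)b\to\infty$ as $b\to\infty$. So the left side of (8) is the larger one for large $b$, and the two sides agree at some $\beta>0$.

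## Appendix B: Proof of Solvability of (10)

Let $\Phi(b)=\inf_k\|H_{k,b}-b\|$. The quantity $|H_{k,b}-b|$ is the distance from $b$ to a set that does not depend on $b$, so $\Phi$ is 1-Lipschitz. Moreover $\Phi(0)\ge\|Y\|>0$, and taking $k=\infty$ gives $\Phi(b)\le\|U\|$. Hence $\Phi(\beta^*)=\beta^*$ for some $\beta^*>0$.

It remains to show that the infimum is attained. Write $b=\beta^*$. No timer $k<b$ does better than the timer $b$. Indeed, if $Y\le b$ then $H_{b,b}=b$, and if $Y>b$ then both gaps equal $U$.

For $k\in[b,\infty]$, the gap $H_{k,b}$ is at least $b$. It equals $U$ for $k<Y$ and $\min\{k,\max(b,U)\}$ for $k\ge Y$. Its only possible discontinuity in $k$ is a downward jump at $k=Y$, where it takes the lower value. Thus $(H_{k,b}-b)^2$ is lower semicontinuous in $k$, and by Fatou's lemma so is its mean. The mean therefore attains its minimum at some $K^*$ in the compact interval $[b,\infty]$.
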